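# Eliminating the Messages: A Short Proof of the Correspondence Between Generalized Belief Propagation and Region Free Energies

Claude

*Autonomous unpublished manuscript*

***Abstract*— Belief propagation (BP) and generalized belief propagation (GBP) estimate marginal probabilities by passing messages. Yedidia, Freeman, and Weiss identified their positive fixed points with the interior stationary points of the Bethe and region graph free energies.**

**We give a short proof of this theorem. The belief equations are linear in the logarithms of the messages. We eliminate these unknowns, and the equations that remain are the stationarity conditions. The argument proves both directions at once, for every region graph, and allows counting numbers to be zero. It needs no Möbius inversion and no change of Lagrange multipliers.**

**Finally, we show that when beliefs may vanish, one direction of the theorem survives and the other fails.**

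## I. Introduction

Marginal probabilities are needed in decoding, computer vision, and statistical physics, and on graphs with cycles they usually have to be approximated. One approach is to pass messages until they stop changing. Another is to look for stationary points of an approximate free energy. The main theorem of Yedidia, Freeman, and Weiss [1], [2] says that the two approaches give the same beliefs. It appears in [1] as Theorems 16 and 17 for region graphs with nonzero counting numbers, and as Theorems 5 and 6 for standard BP.

The proof in [1] introduces two families of constraints and argues that the Lagrange multipliers of one can be converted into those of the other. McEliece and Yildirim [3] and Pakzad and Anantharam [4] developed the theory on partially ordered sets. Peltre [5], [6] gave a homological proof for families of regions closed under intersection, which allows zero counting numbers. The shortest earlier argument we know is that of Sergeant-Perthuis [7], which applies Möbius inversion to the gradient of the free energy and then uses Peltre's "Gauss formula."

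The proofs in [1], [5], [7] start with the free energy and transform its stationarity conditions until messages appear. We start with the belief equations and remove the messages. The free energy then needs no manipulation at all, and the only recursion we meet is the one that defines the counting numbers.

Sections II and III fix notation for the free energy and the algorithm. Section IV contains the proof, its specialization to standard BP, an example, and a comparison with earlier proofs. Section V treats hard constraints. The appendix covers the other two GBP algorithms of [1].

## II. Region Graphs and Their Free Energies

Consider a distribution $p(\mathbf x)\propto\prod_a f_a(\mathbf x_a)$ on finitely many variables, each with finitely many states. Until section V we take the factors to be positive. This loses nothing for a theorem about positive beliefs: if a factor has a zero, positive beliefs have infinite average energy and cannot satisfy the belief equations below.

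**Definitions:** A *region* $R$ is a set of variables and factors that contains the arguments of each of its factors. We write $\mathbf x_R$ for the state of its variables and $f_R(\mathbf x_R)$ for the product of its factors. A *region graph* is a finite directed acyclic graph of regions in which $C\subseteq P$ for every arc $P\to C$. We write $A>R$ if $A$ is an ancestor of $R$, and $A\ge R$ if $A>R$ or $A=R$. The *counting numbers* are defined by

$$c_R=1-\sum_{A>R}c_A. \tag{1}$$

In [1], region graphs must also satisfy connectivity and counting conditions for each variable and factor. Our proof does not use these conditions.

A *table* on $R$ is a real function of $\mathbf x_R$, of any sign. If $u_A$ is a table on $A$ and $A\ge R$, then $u_A(\mathbf x_R)$ denotes its marginal, obtained by summing out the variables not in $R$. A family of tables $u=\{u_R\}$ is *consistent* if $u_P(\mathbf x_C)=u_C(\mathbf x_C)$ for every arc $P\to C$. By following a directed path, we then have $u_A(\mathbf x_R)=u_R(\mathbf x_R)$ whenever $A\ge R$.

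**Definitions:** The *constrained free energy* is the function

$$F(b)=\sum_R c_R\sum_{\mathbf x_R}b_R(\mathbf x_R)\ln\frac{b_R(\mathbf x_R)}{f_R(\mathbf x_R)} \tag{2}$$

on consistent families of probability tables $b_R$, called *beliefs*. A *variation* is a consistent family $\delta$ in which every table sums to zero.

The variations are the directions in which positive beliefs can move while obeying the constraints. Differentiating (2), we see that consistent positive beliefs form an *interior stationary point* exactly when

$$\sum_R\sum_{\mathbf x_R}c_R\,\delta_R(\mathbf x_R)\ln\frac{b_R(\mathbf x_R)}{f_R(\mathbf x_R)}=0\quad\text{for every variation }\delta. \tag{3}$$

## III. The Parent-to-Child Algorithm

Each arc $P\to C$ carries a message $m_{P\to C}(\mathbf x_C)$. The message is used by the regions that lie at or above $C$ but not at or above $P$:

$$b_R(\mathbf x_R)=\frac{f_R(\mathbf x_R)}{Z_R}\prod_{\substack{P\to C\\ R\ge C,\ R\not\ge P}}m_{P\to C}(\mathbf x_C), \tag{4}$$

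where $Z_R$ normalizes $b_R$. This is equation (126) of [1]. The message $m_{P\to C}$ occurs in $b_C$, so positive beliefs require positive messages.

The scale of each message is arbitrary, and the update rule is

$$m^{\rm new}_{P\to C}(\mathbf x_C)\propto m_{P\to C}(\mathbf x_C)\,\frac{b_P(\mathbf x_C)}{b_C(\mathbf x_C)}. \tag{5}$$

Substituting (4) and cancelling common factors gives its sum-product form, equation (127) of [1]. Since $b_P$ and $b_C$ are both normalized, the messages are a *fixed point* of (5) exactly when their beliefs are consistent.

## IV. Correspondence Between Fixed Points and Stationary Points

### A. General Region Graphs

We use one fact from Gaussian elimination. A finite real linear system $Mz=y$ is solvable if and only if $w^{\mathsf T}M=0$ implies $w^{\mathsf T}y=0$. In other words, every weighted sum of the equations in which all unknowns cancel must read $0=0$.

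**Theorem 1:** On any region graph, a family of positive beliefs comes from a fixed point of the parent-to-child algorithm if and only if it is an interior stationary point of the constrained free energy.

*Proof:* Both conditions require consistency, so fix consistent positive beliefs $b$. Taking logarithms in (4), we see that $b$ comes from a fixed point exactly when the linear system

$$\ln\frac{b_R(\mathbf x_R)}{f_R(\mathbf x_R)}=\gamma_R+\sum_{\substack{P\to C\\ R\ge C,\ R\not\ge P}}\mu_{PC}(\mathbf x_C) \tag{6}$$

can be solved for the unknowns $\gamma_R=-\ln Z_R$ and $\mu_{PC}=\ln m_{P\to C}$.

Add these equations with weights $w_R(\mathbf x_R)$. On comparing the left side with (3), we need only show that *the unknowns all cancel if and only if $w_R=c_R\delta_R$ for some variation $\delta$.*

Put $W_R(\mathbf x_R)=\sum_{A\ge R}w_A(\mathbf x_R)$. In the weighted sum, the coefficient of $\gamma_R$ is $\sum_{\mathbf x_R}w_R(\mathbf x_R)$. Since $R\ge P$ implies $R\ge C$, the coefficient of $\mu_{PC}(\mathbf x_C)$ is

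$$\sum_{R\ge C,\ R\not\ge P}w_R(\mathbf x_C)=W_C(\mathbf x_C)-W_P(\mathbf x_C). \tag{7}$$

If $w_R=c_R\delta_R$ for a variation $\delta$, then $W=\delta$ by (1), so all the coefficients vanish.

Conversely, if all the coefficients vanish, then $W$ is a variation. We claim that $w_R=c_RW_R$. Working down the graph, we may assume this for all ancestors of $R$, if there are any. Then

$$w_R(\mathbf x_R)=W_R(\mathbf x_R)-\sum_{A>R}c_AW_A(\mathbf x_R)=\Big(1-\sum_{A>R}c_A\Big)W_R(\mathbf x_R)=c_RW_R(\mathbf x_R), \tag{8}$$

as required. ■

### B. Standard BP

**Theorem 2:** A family of positive beliefs comes from a BP fixed point if and only if it is an interior stationary point of the constrained Bethe free energy.

*Proof:* Write $N(\cdot)$ for neighbors in the factor graph. Take one region for each factor $a$ together with its arguments, one region for each variable $i$, and an arc $a\to i$ whenever $i\in N(a)$. Then $c_a=1$ and $c_i=1-|N(i)|$, so (2) is the Bethe free energy. With $n_{i\to a}=\prod_{a'\in N(i)\setminus a}m_{a'\to i}$, equations (4) and (5) become

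$$b_i\propto\prod_{a\in N(i)}m_{a\to i},\qquad b_a\propto f_a\prod_{i\in N(a)}n_{i\to a},\qquad m^{\rm new}_{a\to i}\propto\sum_{\mathbf x_a\setminus x_i}f_a\prod_{j\in N(a)\setminus i}n_{j\to a}.$$

These are the BP equations, and Theorem 1 applies. ■

Variables of degree one, which are set aside in the proof in [1], need no separate treatment.

### C. An Example with a Zero Counting Number

The six-region example of [1, Appendix F] shows how the elimination works. Let $H,I,J$ have no parents. Let $K$ be a child of $H$ and $I$, let $L$ be a child of $I$ and $J$, and let $S$ be a child of $K$ and $L$. The counting numbers, in this order, are $1,1,1,-1,-1,0$.

The message $H\to K$ is used by $I$ and $K$, and the message $I\to K$ is used by $H$ and $K$. Cancelling these two, and likewise the two messages into $L$, requires

$$w_H(\mathbf x_K)=w_I(\mathbf x_K)=-w_K(\mathbf x_K),\qquad w_I(\mathbf x_L)=w_J(\mathbf x_L)=-w_L(\mathbf x_L).$$

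The message $K\to S$ is used by $J$, $L$, and $S$. The weights of $J$ and $L$ already cancel, so $w_S=0$. The message $L\to S$ gives the same condition. Cancelling the constants $\gamma_R$ makes each table sum to zero. Hence the weights are the counting numbers times the variation

$$\big(w_H,\ w_I,\ w_J,\ -w_K,\ -w_L,\ w_I(\mathbf x_S)\big).$$

Thus $c_S=0$ means only that the belief equation of $S$ plays no part in the elimination.

### D. Relationship to Earlier Proofs

The argument of [7], which is written for general local cost functions, has four steps:

1. Construct the Möbius inverse of the operator $\zeta$ that sums tables over a region and its descendants.
2. Rewrite stationarity in terms of the Möbius transform of the local gradients.
3. Use linear duality to express that transform as the boundary of a family of multipliers.
4. Apply $\zeta$ and the Gauss formula to recover the belief equations.

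The proof in [5] also uses the interaction decomposition of the spaces of tables.

Our proof keeps the linear duality, as the solvability test, and applies it directly to the belief equations. It relies on the same incidence structure: $w\mapsto W$ is the transpose of $\zeta$, and the set difference (7) is the transposed counterpart of Peltre's Gauss formula. The saving is that the passage to Möbius coordinates and back disappears. No inverse operator is constructed, and conditions (3) and (4) are compared in the form in which they are defined.

Other ingredients also have precedents. The cancellation $\sum_{R\ge C,\,R\not\ge P}c_R=0$, which underlies the easy half of our argument, is equation (137) of [1]. Wang and Zhou [8] and Domínguez et al. [9] use such cancellations to derive GBP equations without multipliers, from a free energy expressed in the messages. With $w_R=c_Rb_R$, the left side of (7) is the expression in the second family of constraints of [1], equation (136). The equivalence of those constraints with consistency requires nonzero counting numbers. By treating $w$ as free weights and reading the variation from $W$, we never divide by $c_R$.

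## V. Hard Constraints and Vanishing Beliefs

We now allow factors and messages to have zeros, and omit from (2) the terms with $b_R(\mathbf x_R)=0$. For standard BP, Conjecture 1 of [1] states that fixed points with zero beliefs are edge stationary points, and Conjecture 2 states that edge minima are fixed points. Riegler et al. [10] give a Lagrangian treatment of BP with hard constraints.

**Definitions:** A *fixed point* is a family of non-negative messages for which every $Z_R$ is positive and the beliefs (4) are consistent. Consistent beliefs with some zero entries are an *edge stationary point* if $F$ is finite there and has zero derivative along every variation that vanishes wherever $b$ does.

This includes every solution of the usual sum-product equations with normalizable beliefs, since multiplying the equation for $m_{a\to i}$ by $n_{i\to a}$ gives $b_i(x_i)\propto b_a(x_i)$.

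**Theorem 3:** On any region graph, a fixed point with some zero beliefs is an edge stationary point.

*Proof:* Where $b_R(\mathbf x_R)>0$, every term of the product (4) is positive. So $F(b)$ is finite, and equation (6) holds at these states if we put $\mu=\ln m$ at positive message entries and $\mu=0$ at the others.

Let $\delta$ be a variation that vanishes wherever $b$ does. The weights $c_R\delta_R$ are supported on these valid equations, and they cancel all the unknowns by (7) and (1). The weighted sum of the left sides is therefore zero. This sum is the derivative of $F$ along $\delta$. ■

This proves Conjecture 1. Conjecture 2, with fixed points understood to have finite messages and normalizable beliefs, is false.

**Theorem 4:** There is a factor graph whose constrained Bethe free energy has a unique global minimum that comes from no BP fixed point.

*Proof:* Take two variables $x_1,x_2\in\{0,1\}$ and three factors

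$$f_A=\mathbf 1[x_1=x_2],\qquad f_B=\mathbf 1[x_1\le x_2],\qquad f_C=1+\mathbf 1[x_1\ne x_2].$$

Finite free energy forces $b_A$ to be diagonal, so $b_1=b_2=\pi$ for some $\pi=(\alpha,1-\alpha)$. It also forces $b_B(1,0)=0$. Because the two marginals of $b_B$ agree, $b_B(0,1)=0$ as well.

Thus $b_A$ and $b_B$ each have the same entropy as $\pi$. Both variables have counting number $-2$, so

$$F=\sum_{x_1,x_2}b_C\ln\frac{b_C}{f_C\,\pi(x_1)\pi(x_2)}\ \ge\ -\ln\big(1+2\alpha(1-\alpha)\big)\ \ge\ -\ln\tfrac32 .$$

The first inequality is the non-negativity of the Kullback-Leibler divergence. Equality holds throughout exactly when $\alpha=1/2$ and $b_C=f_C/6$. These beliefs are consistent, so they are the unique global minimum.

If they came from a BP fixed point, the positivity of $b_1$ and $b_2$ would make every message positive. Since $f_B(0,1)=1$, equation (4) would then give $b_B(0,1)>0$, a contradiction. ■

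## Appendix: The Child-to-Parent and Two-Way Algorithms

We return to positive factors and messages. In products at a region $R$, the index $P$ ranges over its parents and $C$ over its children.

A fixed point of the *child-to-parent algorithm* [1, Appendix D] consists of consistent beliefs and messages $n_{C\to P}(\mathbf x_C)$ such that

$$\left(\frac{b_R}{f_R}\right)^{c_R}\propto\frac{\prod_C n_{C\to R}}{\prod_P n_{R\to P}}. \tag{A-1}$$

The *two-way algorithm* [1, Appendix E] has beliefs

$$b_R\propto f_R^{\,c_R}\prod_C n_{C\to R}\prod_P m_{P\to R}. \tag{A-2}$$

On an arc $P\to C$, abbreviate $m=m_{P\to C}$, $n=n_{C\to P}$, $u=b_C(\mathbf x_C)$, and $v=b_P(\mathbf x_C)$. Let $q_C$ be $1-c_C$ divided by the number of parents of $C$. The algorithm is defined when $q_C\ne2$. With $\beta=1/(2-q_C)$, its updates are

$$n^{\rm new}\propto(u/m)^{\beta}(v/n)^{\beta-1},\qquad m^{\rm new}\propto(u/m)^{\beta-1}(v/n)^{\beta}. \tag{A-3}$$

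**Theorem 5:** Theorem 1 also holds for these two algorithms.

*Proof:* Take logarithms in (A-1) and add the equations with weights $\delta_R(\mathbf x_R)$. The normalization constant at $R$ has coefficient $\sum_{\mathbf x_R}\delta_R(\mathbf x_R)$, and $\ln n_{C\to P}(\mathbf x_C)$ has coefficient $\delta_P(\mathbf x_C)-\delta_C(\mathbf x_C)$. The unknowns therefore cancel exactly when $\delta$ is a variation, and the solvability condition is (3).

The fixed point equations of (A-3) rearrange to $mn\propto uv^{q_C-1}$ and $mn\propto u^{q_C-1}v$. Since $q_C\neq2$ and $u,v$ are normalized, they hold exactly when $u=v$ and $m\propto b_C^{\,q_C}/n$. The first condition is consistency. The second determines $m$ from $b$ and $n$, and substituting it turns (A-2) into (A-1). The two algorithms thus have the same fixed point beliefs. ■
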